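# Robust Cyclic Scheduling with a Budget Renewed at Each Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** In the robust Basic Cyclic Scheduling Problem, at most Γ tasks are delayed, and they are the same in every iteration. We ask what cycle time can be guaranteed when each iteration may delay its own Γ tasks. This cycle time lies between the known robust cycle time and Γ+1 times that value, and both bounds are tight. It is computable in polynomial time when no height is negative. With negative heights, comparing it with a threshold is PSPACE-complete for unary heights and EXPSPACE-complete for binary heights. Making the comparison up to a sufficiently small constant factor is NP-complete and NEXP-complete, respectively. The lower bounds hold for every fixed Γ ≥ 1, with all processing times in {1,2}. For binary heights, they exclude a polynomial-time approximation scheme without any complexity assumption.

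**Keywords** Robust optimization · Cyclic scheduling · Computational complexity

## 1 Introduction

A cyclic schedule repeats a set of generic tasks indefinitely, and its cycle time measures how fast it does so. When processing times are uncertain, the cycle time that can be guaranteed depends on how delays recur. A worn tool slows the same task in every batch, whereas a defective part may slow a different task each time.

Hamaz, Houssin and Cafieri [1] study the first situation for the Basic Cyclic Scheduling Problem (BCSP). They use the budgeted uncertainty set of Bertsimas and Sim [2]: one set of at most Γ tasks is delayed forever. They show that the resulting cycle time α is attained on a circuit and can be computed efficiently. Their model allows arcs of negative height, which make a task wait for a task of a later iteration. Such arcs appear when the machine orders of a cyclic job shop are fixed [3].

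Durations that vary between iterations have been studied through (max,+) automata [4] and scenario-aware dataflow [5]. There, an explicit list of scenarios leads to a maximum cycle mean problem. For acyclic projects, a single budget is handled by dynamic programming [6], while Wu, Demeulemeester and Matuschke [7] prove NP-completeness when each group of activities has its own budget. Satisfiability of periodic formulas is PSPACE-complete for short shifts [8] and EXPSPACE-complete for binary shifts [9]. For short shifts, approximation is essentially no harder than for ordinary instances [10]. Aharonov and Irani [11] prove NEXP-hardness of approximation for translation-invariant tilings of the square grid, with a gap that is a vanishing fraction of the constraints.

In this paper, we keep the model of [1] but renew the budget at each iteration. We have not found this question in the literature. We show that the resulting cycle time β satisfies α ≤ β ≤ (Γ+1)α, and we determine its complexity (Table 1).

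| Heights | Exact value | Within a factor 1+ε₀ |
|---|---|---|
| nonnegative | polynomial | polynomial |
| signed, in unary | PSPACE-complete | NP-complete |
| signed, in binary | EXPSPACE-complete | NEXP-complete |

Table 1: Comparing β with a threshold, for any fixed Γ ≥ 1. Here ε₀ > 0 is an absolute constant.

Thus, for Γ = 1 and binary heights, the algorithms of [1] approximate β within a factor 2, and no polynomial-time algorithm achieves 1+ε₀. The first row combines the ideas of [4, 6]. Our main contribution is the other two rows.

Section 2 recalls the BCSP. Section 3 defines and characterizes β. Section 4 gives algorithms, and Section 5 proves the matching lower bounds. Section 6 lists open questions.

## 2 Basic Cyclic Scheduling Problem

An instance is a *uniform graph* $G=(\mathcal T,E)$ on $n$ tasks, with integer heights $H_{ij}$. The occurrence of task $i$ in iteration $k$ is denoted by $\langle i,k\rangle$. An arc $(i,j)$ requires $\langle i,k\rangle$ to end before $\langle j,k+H_{ij}\rangle$ starts. These requirements form the *unfolded graph*.

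As in [1], every task has a non-reentrance loop of height 1, and every circuit has positive height. Hence the unfolded graph is acyclic. Let
$$D=\sum_{(i,j)\in E}\max(0,-H_{ij}).$$
Every walk has height at least $-D$, since deleting its closed subwalks lowers its height and leaves a simple path.

Task $i$ takes time $\bar p_i$, or $\bar p_i+\hat p_i$ if it is delayed. Both $\bar p_i$ and $\hat p_i$ are nonnegative integers. For an integer $1\le\Gamma\le n$, let $\Xi^\Gamma=\{\xi\in\{0,1\}^{\mathcal T}:\sum_i\xi_i\le\Gamma\}$. By [1, Theorem 3], the robust cycle time is
$$\alpha=\max_{c\text{ circuit}}\ \max_{\xi\in\Xi^\Gamma}\ \frac{\sum_{i\in c}(\bar p_i+\xi_i\hat p_i)}{H(c)}.$$

## 3 Basic Cyclic Scheduling Problem with a renewed budget

### 3.1 Problem formulation

A scenario is now a sequence $\omega=(\xi^k)_{k\in\mathbb Z}$ in $\Xi^\Gamma$, and $\langle i,k\rangle$ takes time $\bar p_i+\xi^k_i\hat p_i$. Let $C_N(\omega)$ be the minimum makespan of iterations $0,\dots,N-1$ under the precedence constraints among them. It is the largest duration of a path within these iterations. It is achieved by starting every occurrence as early as possible, which needs no advance knowledge of $\omega$. We define
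$$\beta=\lim_{N\to\infty}\frac1N\max_\omega C_N(\omega).$$

### 3.2 Characterization of the cycle time

Consider a closed walk of $G$ of height $N$, with some steps marked as delayed. Each step takes the time of the task that it leaves. Repeating the walk in both directions gives an infinite path in the unfolded graph.

The marked walk is a *delay pattern* if at most Γ delayed steps of this path start in any one iteration. Equivalently, at most Γ delayed steps of the closed walk start in any residue class modulo $N$. The *ratio* of a pattern is its duration divided by $N$.

The *budget graph* $G^*$ has nodes $(i,\gamma)$ with $\gamma=(\gamma_{-D},\dots,\gamma_D)\in\{0,\dots,\Gamma\}^{2D+1}$. The entry $\gamma_r$ records the budget spent $r$ iterations ahead of the current one. For each arc $(i,j)$ and each $\delta\in\{0,1\}$ with $\gamma_0+\delta\le\Gamma$, an arc of length $\bar p_i+\delta\hat p_i$ and height $H_{ij}$ leads to $(j,\gamma')$. To obtain $\gamma'$, add $\delta$ to $\gamma_0$ and then set $\gamma'_r=\gamma_{r+H_{ij}}$, reading entries out of range as zero.

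**Theorem 1** *The limit β exists. It equals both the maximum ratio of a delay pattern and the maximum circuit ratio of $G^*$.*

*Proof* Circuits of $G^*$ project to closed walks of $G$, so they have positive height. Let $\rho^*$ be their maximum ratio.

Between two visits to iteration $k$, a walk stays in $[k-D,k+D]$, so the counter of $k$ is not discarded. Hence every circuit of $G^*$ is a delay pattern.

The infinite path of a pattern of ratio $\rho$ visits each occurrence at most once. Its delayed steps therefore define a scenario, for which $C_N\ge\rho N-O(1)$.

Conversely, under any scenario, a path in the unfolded graph lifts to a walk of $G^*$ starting with zero counters. Indeed, a counter never exceeds the number of delayed occurrences already passed in its iteration. Decomposing this walk into circuits and a simple path gives $C_N(\omega)\le\rho^*N+O(1)$, uniformly in $\omega$. □

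**Example 1** Take Γ = 1 and a circuit of six tasks with durations in {1,2}.

With heights $(0,1,0,1,0,1)$, the circuit can be delayed three times per turn, and $\beta=9/3=3$. With heights $(0,0,0,0,0,3)$, a pattern with $R$ turns and $\ell$ loops has height $3R+\ell$ and duration at most $7R+2\ell$, so $\beta=7/3$. In both cases $\alpha=7/3$.

The two instances differ only in how occurrences are numbered. Renumbering can always remove negative heights without changing α, but it may change β.

**Proposition 1** *We have $\alpha\le\beta\le(\Gamma+1)\alpha$. For every Γ, both bounds are best possible.*

*Proof* Constant scenarios give the lower bound, which is attained when all deviations are zero.

A pattern of height $N$ has nominal duration at most $\alpha N$ and at most $\Gamma N$ delayed steps. The loops give $\hat p_i\le\alpha$, and the upper bound follows.

For tightness, take a circuit of $M$ groups. Each group consists of Γ tasks with durations in {0,1} and one task of duration 1. Arcs have height 0 inside groups and height 1 between groups. Then $\alpha=1+\Gamma/M$ and $\beta=\Gamma+1$. □

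## 4 Resolution approaches

### 4.1 Exact computation

**Proposition 2** *For fixed $D$, the value β can be computed in polynomial time. In general, $\beta\ge\tau$ can be decided in space polynomial in $D$ and the input size.*

*Proof* The graph $G^*$ has $n(\Gamma+1)^{2D+1}$ nodes. For fixed $D$, apply a polynomial maximum circuit ratio algorithm. In general, guess a circuit of $G^*$ arc by arc. Store only its first and current nodes and its number of steps, length and height. Conclude by Savitch's theorem. □

### 4.2 Approximate certificates

The next argument is an instance of the cutting technique of [10].

**Proposition 3** *Let $h=\max|H_{ij}|$ and $0<\varepsilon<1$. Some delay pattern has ratio at least $(1-\varepsilon)\beta$ and a number of steps polynomial in $|E|$, $h$ and $1/\varepsilon$.*

*Proof* Repeat an optimal pattern. By averaging, some segment of $K$ steps has duration at least $\beta A$, where $A$ is its height. Decomposing the segment into circuits and a simple path gives $A\ge K/n-1-D$. If the segment starts in iteration 0, it stays in $[-D,A+D]$.

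Return to its first task along a simple path, and append $3D+1$ loops. Delay none of the added steps. The total height lies between $A+2D+1$ and $A+nh+3D+1$.

Distinct iterations of the segment have distinct residues modulo this height, so we obtain a pattern. Its ratio is at least $\beta A/(A+nh+3D+1)$. Since $D\le|E|h$, a polynomial $K$ suffices. □

## 5 Complexity results

The *exact problem* asks whether $\beta\ge\tau$ for a given rational $\tau$. The *ε-gap problem* asks to distinguish $\beta\ge\tau$ from $\beta<\tau/(1+\varepsilon)$.

**Theorem 2** *There is an absolute constant $\varepsilon_0>0$ such that, for every fixed $\Gamma\ge1$ and $0<\varepsilon\le\varepsilon_0$:*

1. *with unary heights, the exact problem is PSPACE-complete and the ε-gap problem is NP-complete;*
2. *with binary heights, the exact problem is EXPSPACE-complete and the ε-gap problem is NEXP-complete.*

*Hardness holds with $\bar p_i=\hat p_i=1$ for all tasks and $\tau=2\Gamma+1$.*

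Membership follows from Propositions 2 and 3. For hardness, we reduce from periodic constraint satisfaction. The reduction must tolerate the non-reentrance loops, which let a path change its alignment with the iterations at little cost.

### 5.1 Periodic constraint graphs

Fix a sufficiently large finite alphabet $\Sigma$. A *periodic constraint graph* $Q$ has a finite vertex set $V$ and $m$ directed edges, with loops and parallel edges allowed. Each edge $e=(v,w)$ has a shift $s_e\in\mathbb Z$ and a relation $\mathcal R_e\subseteq\Sigma^2$.

The *cover* $Q_N$ has vertex set $V\times\mathbb Z_N$. For every $e=(v,w)$ and $k$, it imposes $\mathcal R_e$ on $((v,k),(w,k+s_e))$. The sets $V\times\{k\}$ are its *layers*.

Let $\operatorname{unsat}(Q_N)$ be the least fraction of edges violated by an assignment, and let $u(Q)=\inf_N\operatorname{unsat}(Q_N)$. We call $Q$ *satisfiable* if some cover is satisfiable.

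We will describe such graphs by *local tests*. Each position $z\in\mathbb Z_N$ carries a string of polynomial length. A polynomial-size circuit tests $z$ by reading the strings at prescribed shifts from $z$. Introducing a vertex for each bit and each gate gives a graph $Q$ of polynomial size. Its cover is satisfiable exactly when all positions can pass, and each failing position forces a separate violated edge.

**Proposition 4** ([8, 9]) *Satisfiability of $Q$ is PSPACE-hard with unary shifts and EXPSPACE-hard with binary shifts.*

*Proof* We recall the argument. Take a deterministic machine that uses $S$ cells and halts in fewer than $2^S$ steps, with halting configurations repeating. Each position stores a column number modulo $S$, which divides the positions into rows. Each row stores a configuration and an $S$-bit counter.

Local tests with shifts at most $S+1$, using carry and flag bits, enforce the following. The counter increases by one modulo $2^S$ from row to row. A row with counter zero holds the initial configuration, and any other row holds the successor of the preceding one. No rejecting state occurs. These tests can be satisfied exactly when the machine accepts. □

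We also need a version with a constant gap. We know of no published statement that provides it, so we prove it in Section 5.2.

**Proposition 5** *For some constant $\delta_0>0$, distinguishing satisfiable graphs from graphs with $u(Q)\ge\delta_0$ is NP-hard with zero shifts and NEXP-hard with binary shifts.*

### 5.2 Construction of the gap

With zero shifts, Proposition 5 is the PCP theorem [12, 13]. For binary shifts, we first obtain an inverse-polynomial gap and then amplify it.

**Lemma 1** *Every language in NEXP reduces in polynomial time to distinguishing satisfiable graphs from graphs with $u(Q)\ge1/\mathrm{poly}(\text{input size})$.*

*Proof* By [14], the language has a polynomial-time verifier that uses $r$ random bits and queries a Boolean oracle. On a positive instance, some oracle is always accepted. On a negative instance, every oracle is accepted with probability at most 1/2.

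Pad the number of queries to a polynomially bounded power of two, $2^f$, and put $d=r+f$. An *address* $a\in\{0,1\}^d$ encodes the random bits and, in its low $f$ bits, a query number. We also view addresses as integers.

A *record* is a pair (query, answer). Write $(y,b)\preceq(y',b')$ if $y<y'$ or $(y,b)=(y',b')$. This is a partial order, and the records of any chain agree with a single oracle.

We sort the records through a Beneš network [15] and check their order by binary search pivots, as in [16]. The network realizes any permutation of $\{0,1\}^d$ in $2d-1$ levels. Level $l$ exchanges some of the pairs $\{a,a\oplus e_{i(l)}\}$, where the direction $i(l)$ is fixed.

Position $z$ carries an address $a(z)$, a list of $2^f$ answers, records $w_0,\dots,w_{2d-1}$, one switch bit per level, and pivot records $\pi_0,\dots,\pi_{d-1}$. For $0\le i<d$, let $z^i=z+2^i$ if bit $i$ of $a(z)$ is 0, and $z^i=z-2^i$ otherwise. Position $z$ passes if the following hold.

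1. For all $i$, $a(z^i)=a(z)\oplus e_i$.
2. For $i<f$, the answer lists at $z$ and $z^i$ agree. The verifier accepts this list with the random bits of $a(z)$, and $w_0(z)$ is the record of the query numbered by $a(z)$.
3. The switches of level $l$ at $z$ and $z^{i(l)}$ agree. The record $w_l(z)$ equals $w_{l-1}(z^{i(l)})$ if the switch is on, and $w_{l-1}(z)$ otherwise.
4. For $i\le l<d$, $\pi_l(z^i)=\pi_l(z)$. Moreover, $w_{2d-1}(z)\preceq\pi_l(z)$ if bit $l$ of $a(z)$ is 0, and $\pi_l(z)\preceq w_{2d-1}(z)$ otherwise.

For a positive instance, take $N=2^d$ and $a(z)=z$, and sort the records of an accepted oracle. As $\pi_l$, use the last record in the lower half of each aligned block of size $2^{l+1}$. All positions pass.

Now take a negative instance and any $N$, and suppose that a fraction $\delta<1/d$ of the positions fail. We use the fact that at least $\min(|S|,2^d-|S|)$ edges leave any subset $S$ of the $d$-cube. In particular, a function on a cube that changes along at most $x$ edges differs from its most frequent value at no more than $2x$ points.

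Partition the positions according to $z-a(z)\in\mathbb Z_N$. In some nonempty class, with value $c$, at most a fraction $\delta$ fail. Let $S$ be its set of addresses. By test 1, at most $d\delta|S|<|S|$ edges leave $S$. Hence $2^d-|S|\le d\delta2^d$.

Read the data of each address $a$ at position $c+a$. Call $a$ *bad* if $a\notin S$ or this position fails. The number $b$ of bad addresses is at most $(d+1)\delta2^d$.

The pivot $\pi_l$ should be constant on each aligned block of size $2^{l+1}$. Within these blocks, it can change only along edges with two bad ends. So it differs from the most frequent value of its block at no more than $db$ addresses in total. The same bound holds for the answer lists, on blocks of size $2^f$. Call all these addresses *exceptional*.

Let each level exchange the pairs that contain no bad address and whose switch is on. This defines a permutation. Discard a starting address in any of the following cases:

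- it is bad or has an exceptional answer list (at most $b+db$ addresses);
- its route meets a pair containing a bad address (at most $4db$);
- its destination is bad or has an exceptional pivot (at most $b+d^2b$).

At most $8d^2b$ addresses are discarded. The remaining records arrive unchanged. They form a chain, because any two destinations are separated by the common pivot of their highest differing bit. So they agree with one oracle.

The verifier accepts this oracle for every random string with no discarded address. Hence $8d^2b\ge2^{r-1}$, and $\delta\ge1/(16d^2(d+1)2^f)$. □

Dinur's gap amplification [13] requires an expander. Large covers are not expanders, since few edges leave a long interval of layers. We replace expansion by a repair step that uses translation symmetry. The random stopping rule comes from Radhakrishnan and Sudan [17], and the gain of $\sqrt t$ parallels the bound of Kwok and Lau on graph powers [18].

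**Lemma 2** *There are a constant $\delta_1>0$ and a polynomial-time map $Q\mapsto Q'$ that preserves satisfiability and the alphabet, increases the number of edges and the largest absolute shift by at most constant factors, and satisfies*
$$\operatorname{unsat}(Q'_N)\ge\min\{2\operatorname{unsat}(Q_N),\delta_1\}\qquad\text{for all }N.$$

*Proof* We use two transformations from [13]. Both preserve satisfiability and lose at most an absolute constant factor in unsat.

- *Degree reduction* replaces each vertex by one vertex per incident edge-end, joined by equality constraints along a constant-degree expander.
- *Composition* reduces any constant alphabet to a fixed one. It encodes each label and replaces each edge by a gadget on the two encodings and private variables. The gadget depends only on the relation, and its size only on the alphabet.

Both commute with taking covers, provided that we use the same expanders and gadgets in every layer.

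*Preprocessing.* Apply degree reduction. Then add, on the whole vertex set, a constant-degree graph of edge expansion at least 1, with trivial constraints and zero shifts. The resulting graph $\tilde Q$ is regular of constant degree, and every layer of $\tilde Q_N$ contains an expander. Put $u=\operatorname{unsat}(\tilde Q_N)=\Omega(\operatorname{unsat}(Q_N))$. A *dart* $xy$ is an edge of $\tilde Q_N$ with a direction of traversal.

*Powering.* Fix an integer $t\ge2$ and put $\lambda=1-1/t$. A *stopped walk* is a simple random walk that stops with probability $1/t$ before each step. Its length is at most $t$ with probability at least 1/2.

The new label of a vertex gives, for each walk of length at most $t$ from it, an opinion in $\Sigma$ about the endpoint. The new test draws a stopped walk $x_0,\dots,x_J$ from a uniform vertex. For every step $j$ with $j-1\le t$ and $J-j\le t$, it takes the opinion of $x_0$ on $x_{j-1}$ and that of $x_J$ on $x_j$, along this walk. It rejects if one such pair violates the constraint of its step.

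Walks longer than $2t+1$ are never rejected. Representing probabilities by parallel edges therefore gives a periodic constraint graph, larger by a factor depending only on $t$. Satisfiability is preserved.

Fix new labels, rejected with probability $\epsilon$. Below, implicit constants do not depend on $t$.

*Decoding.* For each vertex $y$, draw a stopped walk from $y$. If its length is at most $t$, read the opinion of its endpoint on $y$. Let $\sigma(y)$ be the most likely opinion, which is read with probability at least $1/(2|\Sigma|)$.

Let $\Phi$ be the set of darts violated by $\sigma$. Let $g(x)$ be the probability that a stopped walk from $x$ uses $\Phi$, and put $\psi(xy)=\mathbf 1_\Phi(xy)(1-g(y))$. Averaging over the darts leaving $x$, we have
$$g(x)=\lambda\,\mathbb E_{xy}\,[g(y)+\psi(xy)].\tag{1}$$
The means of $g$ and $\psi$ therefore satisfy $\bar g=(t-1)\bar\psi$.

Let $W_0$ be the sum of $\psi$ along a stopped walk. Its expectation from $x$ satisfies (1), which has a unique solution, so it equals $g(x)$. From a uniform start, $\mathbb EW_0=\bar g$ and
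$$\mathbb EW_0^2=\mathbb E\sum_j\psi(x_{j-1}x_j)\bigl(\psi(x_{j-1}x_j)+2g(x_j)\bigr)\le2\bar g.$$

Let $W\le W_0$ retain only the tested steps at which both opinions agree with $\sigma$. By reversibility, a sum over the steps of the walk has $t-1$ times the expectation obtained from one uniform dart, extended by independent stopped walks at its two ends. Hence $\mathbb EW\ge\bar g/(4|\Sigma|^2)$. The test rejects whenever $W>0$, so Cauchy–Schwarz gives
$$\epsilon\ge\bar g/(32|\Sigma|^4).\tag{2}$$

*Repair.* By (1), for a uniform dart,
$$\tfrac12\mathbb E\,(g(x)-g(y))^2=\mathbb E\,\bigl[g(x)(g(x)-g(y))\bigr]\le\bar\psi.$$
Choose $\theta$ uniformly in $[1/3,2/3]$ and let $B=\{x:g(x)>\theta\}$. Its density is at most $3\bar g$. At most a fraction $6\bar g$ of the darts have an end with $g>1/3$. By Cauchy–Schwarz, the expected fraction of darts cut by $B$ is thus at most
$$3\sqrt{2\bar\psi}\,\sqrt{6\bar g}=O(\bar g/\sqrt t).$$
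Fix $\theta$ achieving this bound. The darts of $\Phi$ with both ends outside $B$ have $\psi\ge1/3$, so their fraction is at most $3\bar\psi$.

Let $B'$ be the union of the layers that lie more than half in $B$. Its density is at most $6\bar g$. By expansion inside layers, $B\triangle B'$ has density $O(\bar g/\sqrt t)$. Consequently, a fraction $O(\bar g/\sqrt t)$ of the edges are cut by $B'$ or are violated outside $B'$.

On $B'$, replace $\sigma$ by a uniformly random translate of an optimal assignment of $\tilde Q_N$. Since $B'$ is a union of layers, the violated edges inside it form an expected fraction at most $6\bar g u$ of all edges. Therefore
$$u\le O(\bar g/\sqrt t)+6\bar g u.$$
Either $\bar g>1/12$ or $\bar g=\Omega(\sqrt t\,u)$. With (2), we get $\epsilon=\Omega(\min\{1,\sqrt t\,u\})$. Apply composition, and choose $t$ to be a large enough constant. □

Applying Lemma 2 logarithmically many times to the graph of Lemma 1 takes polynomial time and proves Proposition 5. □

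### 5.3 Reduction to the scheduling problem

In the reduction, a path spends the full budget by entering every iteration exactly once. The two ends of a constraint will enter complementary sets of iterations, described by binary words. A loop inserts a gap in such a set, so we need words that remain recognizable after insertions. We construct them greedily, in the manner of Schulman and Zuckerman [19].

Fix a small constant $\eta<1/200$. A *placement* of $x\in\{0,1\}^L$ is a set
$$X=\{u+2j+t_j+x_j:0\le j<L\},$$
where $0=t_0\le\dots\le t_{L-1}\le\eta L$ are integers. Its *base* is $u$, and its *span* is $[u,u+2L+t_{L-1})$.

The pairs $\{u+2j+t_j,\,u+2j+t_j+1\}$ are disjoint, and each contains one point of $X$. An interval $J$ inside the span contains at least $(|J|-\eta L)/2-1$ of these pairs and meets at most $|J|/2+1$. For large $L$, this gives
$$\bigl|\,|X\cap J|-|J|/2\,\bigr|\le\eta L.\tag{3}$$

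Two words *fit* if they have placements whose spans share an interval $J$ with $|J|\ge L/10$, such that all but at most $\eta L$ points of $J$ belong to exactly one placement. For example, $x$ fits its complement $\bar x$.

**Lemma 3** *If η is small enough, then for any $M\ge2$ we can construct, in time polynomial in $M$, words $x^1,\dots,x^M$ of length $L=O(\log M)$ such that, for $\theta\ne\theta'$, neither $x^\theta$ nor $\bar x^\theta$ fits $x^{\theta'}$ or $\bar x^{\theta'}$.*

*Proof* Fix $x$ and count the words $y$ that fit it. There are $\mathrm{poly}(L)\,2^{O(\eta\log(1/\eta))L}$ choices for the relative base, the interval $J$, the two sequences $(t_j)$ and the exceptional points.

These choices determine the placement of $y$ on $J$, and hence at least $L/25$ bits of $y$. For small η and large $L$, at most $2^{L-L/50}$ words fit $x$.

If $2^{L/50}>4M$, we can thus choose the words one at a time. Exhaustive search takes time $2^{O(L)}$. □

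**Proposition 6** *Fix $\Gamma\ge1$, and let $Q$ have $m\ge3$ edges. In polynomial time, we can construct a uniform graph with $\bar p_i=\hat p_i=1$ and heights bounded in absolute value by $\mathrm{poly}(m)(1+\max|s_e|)$, such that:*

1. *$\beta\le2\Gamma+1$, with equality if and only if $Q$ is satisfiable;*
2. *$\beta\le2\Gamma+1-c\,\Gamma\bigl(u(Q)-\frac3{2m}\bigr)$ whenever $u(Q)\ge\frac3{2m}$, where $0<c\le1$ is an absolute constant.*

*Proof* *Construction.* Delete isolated vertices and number the edges $0,\dots,m-1$. A *symbol* of edge $e$ is a triple $\theta=(e,a,b)$ with $(a,b)\in\mathcal R_e$. It gives value $a$ to the tail and value $b$ to the head. Assign words $x^\theta$ to all symbols by Lemma 3, and put $P=2mL$.

Number the $2m$ edge-ends so that the ends at each vertex are consecutive. For each end $\iota$, each symbol $\theta$ of its edge $e$, and each $0\le j<L$, create a *chain* $(\iota,\theta,j)$ of $\Gamma+1$ tasks joined by arcs of height 0. Its *rank* is $\iota L+j$. Its *target* is
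$$2Le+2j+x^\theta_j\quad\text{for a tail},\qquad 2Le+2j+\bar x^\theta_j-Ps_e\quad\text{for a head}.$$

Join the last task of $(\iota,\theta,j)$ to the first task of $(\iota,\theta,j+1)$. Likewise, join $(\iota,\theta,L-1)$ to every $(\iota+1\bmod 2m,\theta',0)$. Omit this arc if $\iota<2m-1$, the two ends are at the same vertex, and $\theta,\theta'$ give it different values.

Let $o$ denote target minus rank. An arc from chain $C$ to chain $C'$ has height $1+o(C')-o(C)$. Finally, add the non-reentrance loops. The height of a closed walk is its number of arcs between chains plus its number of loops, so it is positive.

*Patterns.* A pattern consisting only of loops has ratio at most 2, which respects both bounds and is less than $2\Gamma+1$.

Any other pattern consists of $R$ *rounds* of $P$ chains and of $\ell$ loops, and has height $N=RP+\ell$. Each round chooses a value for every vertex and traverses one word for every edge-end. After repeating the pattern, we may assume that $P$ divides $N$.

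We work with the infinite path and count per period $N$. The iteration in which a chain is entered is its *mark*. With a suitable origin, a chain in round $i$ has mark
$$Pi+\text{target}+\text{number of loops taken since the origin},\tag{4}$$
where the last term is signed.

Let $U$ be the number of unmarked residues modulo $N$. There are $N-\ell$ marks, so $\ell\le U$. At most $N-U+\ell$ residues are visited. The duration is therefore at most
$$(\Gamma+1)(N-\ell)+\ell+\Gamma(N-U+\ell)=(2\Gamma+1)N-\Gamma U.\tag{5}$$

*Claim 1.* Suppose that $Q_R$ is satisfiable. Follow a satisfying assignment for $R$ rounds, without loops. The interval $Pk+2Le+[0,2L)$ receives the tail word of $e$ from round $k$ and the head word of $e$ from round $k+s_e$. These words are complementary, so every residue is marked once. Delaying Γ tasks in each chain gives ratio $2\Gamma+1$.

Conversely, if $\beta=2\Gamma+1$, then Theorem 1 and (5) give a pattern with $U=\ell=0$. Each of these intervals receives exactly two words, which must be complementary and so have the same symbol. The chosen values satisfy $Q_R$.

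*Claim 2.* By (5), it suffices to show that $u(Q)\le O(U/N)+3/(2m)$ for every pattern that is not made only of loops.

Call a traversed word *regular* if at most $\eta L$ loops are taken between entering its first chain and entering its last. At most $U/(\eta L)$ words are irregular. By (4), the marks of a regular word form a placement.

Let $\mu(z)$ count the regular words that mark $z$, and call $|\mu(z)-1|$ the *defect* of $z$. With all words counted, the total defect would be $2U-\ell$. So the total defect is at most $(2+1/\eta)U$.

A regular word with base $u$ is *clean* if the defect of $[u-3L,u+6L)$ is at most $\eta L$. To count the other regular words, let $Z_k$ be the defect of $[(k-3)L,(k+7)L)$. At most $4+Z_k/L$ regular words have their base in $[kL,(k+1)L)$, since their marks lie in an interval of length $4L$. If one of them is not clean, then $Z_k>\eta L$, and this number is $O(Z_k/L)$. Summing over $k$ shows that all but $O(U/L)$ words are clean.

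Let $A$ be a clean word with base $u$. Every regular word whose span meets that of $A$ lies in $[u-3L,u+6L)$. There are thus at most nine such words, including $A$. Their endpoints cut the span of $A$ into at most 17 intervals. The longest, $J$, has $|J|\ge L/10$, and every regular span that meets $J$ contains it.

If $\kappa$ regular spans contain $J$, then (3) and cleanness give $|\kappa/2-1|\,|J|\le10\eta L$. Since $\eta<1/200$, we have $\kappa=2$. So $A$ fits the other word, its *partner*. By Lemma 3, the two words have the same symbol.

Their bases differ by less than $3L$, whereas distinct traversals of the same edge-end have bases at least $P\ge6L$ apart. Hence the partner belongs to the opposite end of the edge. For the same reason, a head word is the partner of at most one tail word.

It remains to assign rounds to layers. Let $\varphi(i,v)$ be $Pi$ plus the number of loops taken before entering the words of vertex $v$ in round $i$. Let $\ell(i,v)$ be the number of loops taken within those words. Choose $\zeta$ uniformly in $\{0,\dots,P-1\}$, and set
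$$k(i,v)=\lfloor(\varphi(i,v)+\zeta)/P\rfloor .$$
This is strictly increasing in $i$, and $k(i+R,v)=k(i,v)+N/P$. We can therefore give vertex $(v,k(i,v))$ of $Q_{N/P}$ the value chosen for $v$ in round $i$. Give the remaining vertices arbitrary values.

Consider a clean tail word of $e=(v,w)$ in round $i$, with partner in round $i'$. Comparing their bases gives
$$|\varphi(i',w)-\varphi(i,v)-Ps_e|\le3L+\ell(i,v)+\ell(i',w).$$
The probability that $k(i',w)\ne k(i,v)+s_e$ is at most the right-hand side divided by $P$. When equality of the layers holds, the common symbol shows that the copy of $e$ starting in layer $k(i,v)$ is satisfied. Distinct tail words give distinct edges.

Each $\ell(i,v)$ is counted at most $2m$ times. The expected number of failures is thus at most $(3LRm+2m\ell)/P=3R/2+\ell/L$.

There are $Rm$ tail words, and the cover has $N/(2L)=Rm+\ell/(2L)$ edges. For some $\zeta$, at most $O(U/L)+3R/2$ edges are violated. Dividing by $N/(2L)$ proves the claim. □

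### 5.4 Proof of the main theorem

*Proof of Theorem 2* Proposition 4 and part 1 of Proposition 6 give hardness of the exact problems.

For the gap problems, start from Proposition 5. Replicate all edges equally until $3/(2m)\le\delta_0/2$, which does not change $u(Q)$. Positive instances give $\beta=2\Gamma+1$. Negative instances give
$$\beta\le2\Gamma+1-c\Gamma\delta_0/2\le(2\Gamma+1)(1-c\delta_0/6).$$
Take $\varepsilon_0=c\delta_0/6$. In all cases, polynomially bounded shifts give polynomially bounded heights. □

**Corollary 1** *Fix $\Gamma\ge1$ and let heights be written in binary. A value $b$ with $b\le\beta\le(\Gamma+1)b$ can be computed in polynomial time. No deterministic polynomial-time algorithm always returns a value $b$ with $b\le\beta\le(1+\varepsilon_0)b$.*

*Proof* For the first statement, take $b=\alpha$. An algorithm as in the second would solve the $\varepsilon_0$-gap problem and give P = NEXP, contradicting the time hierarchy theorem. □

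## 6 Conclusions and perspectives

We determined the complexity of the robust BCSP when the budget is renewed at each iteration. The problem remains polynomial when the total negative height is bounded. With unrestricted binary heights, one delay per iteration already makes the exact problem EXPSPACE-complete and a sufficiently accurate approximation NEXP-complete.

Our constant $\varepsilon_0$ is very small, and the best polynomial-time approximation factor, between $1+\varepsilon_0$ and $\Gamma+1$, remains open. Our hard instances are also general uniform graphs. It would be interesting to know whether the same bounds hold for the graphs obtained by fixing the machine orders in a cyclic job shop.
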